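# Randomized conversion of entangled states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrow, Lowe and Witteveen showed that a mixture of states of Schmidt rank $k$ can approximate a pure state quadratically better, in trace distance, than any single such state. We ask what randomness achieves when the budget is an arbitrary pure entangled state, to be processed by local operations and classical communication (LOCC).

We determine the optimal trace distance and the optimal robustness for every pair of bipartite pure states. In local dimension $d$, each is the value of a convex program with $O(d)$ variables, and each is attained by a deterministic conversion followed by a random local unitary. The robustness also gives the exact overhead of quasiprobabilistic conversion. For many copies we obtain the second-order law in trace distance, the optimal rate at every error exponent, and the growth rate of the robustness. Our lower bounds also determine the power-law exponent left open in the theory of randomized truncation. A key step is an unbiased way to randomize Schmidt coefficients whose covariance is separable.

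## 1 Introduction

Alice and Bob share a pure state $a$ and want a different pure state $v$. How much closer can LOCC bring them if the output may be mixed?

If closeness means fidelity, mixed outputs do not help, and the optimal pure output was found by Vidal, Jonathan and Nielsen [VJN00]. Trace distance, which measures the bias of the worst observable, behaves differently. A maximally entangled state of rank $k$ can be turned into exactly the mixtures of states of Schmidt rank at most $k$. The randomized truncation of Harrow, Lowe and Witteveen [HLW25] therefore answers the question for this source, and shows that the gain can be quadratic.

A general source imposes a constraint at every rank, and the constraints need only hold on average over the outcomes of the protocol. We show that the problem still has an exact and efficiently computable solution.

### 1.1 Simple example

We list Schmidt coefficients. Take the target used as an example in [HLW25], and two sources:
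$$v=(\sqrt{1-2\epsilon},\sqrt\epsilon,\sqrt\epsilon),\qquad a=\Big(\sqrt{1-\tfrac52\epsilon},\tfrac32\sqrt\epsilon,\tfrac12\sqrt\epsilon\Big),\qquad a'=\Big(\sqrt{1-\tfrac54\epsilon},\sqrt\epsilon,\tfrac12\sqrt\epsilon\Big).$$
All three have the same rank. A pure state made deterministically from either source has third coefficient at most $\frac12\sqrt\epsilon$, so its error is $\Omega(\sqrt\epsilon)$.

Starting from $a$, let both parties swap their last two basis vectors according to a shared fair coin. The last two amplitudes are now correct on average, and every entry of the density matrix is correct up to $O(\epsilon)$. Spare weight in the second coefficient has made up for the deficit in the third. The source $a'$ has no spare weight, and in Section 5 we show that its error remains $\Omega(\sqrt\epsilon)$ under every protocol.

### 1.2 Overview of results

**Optimal protocols.** Let $\|\cdot\|_{(a,*)}$ be the norm whose unit ball is the convex hull of the state vectors that can be made deterministically from $a$.

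**Theorem 1 (Informal).** *For all bipartite pure states $a$ and $v$, the optimal trace distance and robustness under LOCC are*
$$T(a\to v)=\inf_{\|u\|_{(a,*)}<1}\frac{\|v-u\|^2}{1-\|u\|_{(a,*)}^2},\qquad R(a\to v)=\|v\|_{(a,*)}^2-1 .$$
*Both can be computed in polynomial time. Each is attained by a deterministic conversion followed by a random local unitary, which can be sampled in time $O(d)$.*

The precise statements are Theorems 6 and 8.

**Many copies.** Theorem 11 gives the limiting trace distance when the number of target copies is within $O(\sqrt n)$ of the entropic limit. Theorem 12 gives the optimal rate at error $e^{-nE}$ for every $E>0$. Theorem 13 shows that the growth of the robustness is governed by the Rényi entropies of orders in $[1/2,1]$.

**Power laws.** For coefficients $v_i\propto i^{-\gamma}$ with $1/2<\gamma<1$, [HLW25] places the error of randomized truncation between $\epsilon^\gamma$ and $\epsilon^{1/(3-2\gamma)}$, where $\epsilon$ is the discarded weight. Corollary 10 shows that the second is the truth.

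### 1.3 Related work

**Randomized truncation.** For a maximally entangled source, $T$ was computed in [HLW25]. The robustness was computed in [Reg18, JLPPR18], extending [VT99], and our norm is then the $k$-support norm of [AFS12]. Expressing pure-state robustness through a norm is an idea of Regula [Reg18]. Like [AKT24, HLW25], we use the fact that $vv^\dagger-\sigma$ has at most one positive eigenvalue.

**Approximate conversion.** Exact conversions are characterized in [Nie99, JP99, Vid99]. The optimal fidelity $F$ of [VJN00] gives $1-F^2\le T\le\sqrt{1-F^2}$, and twirling attains the lower bound when the target is maximally entangled. Zanoni, Theurer and Gour [ZTG24] consider $T$ and replace it with a computable proxy $T_\star$, a total variation distance between Schmidt distributions. They prove $T_\star^2/2\le T\le\sqrt{2T_\star}$. To our knowledge, $T$ was not known even to within a constant factor for general pairs.

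**Quasiprobabilistic conversion.** The optimal sampling overhead was known for product sources [PS24] and for maximally entangled targets [YRTG24, BBLM24]. For maximally entangled sources it follows from [JLPPR18]. Bounds for other resource states appear in [HuLW25].

**Many copies.** Kumagai and Hayashi [KH17] found the second-order law for fidelity. Lipka-Bartosik et al. [LCRTK24] treat second order and large deviations with the error measured between Schmidt distributions. Exponents for concentration and for exact probabilistic conversion are in [HKMMW03, JV20]. Cheng, Gao, Li and Qiu [CGLQ26] recently studied trace-distance exponents through conditional hypothesis testing. We do not use that work, and we claim no priority for the special cases of Theorems 11 and 12 in which one state is maximally entangled.

### 1.4 Proof techniques and intuition

LOCC makes the *squares* of the Schmidt coefficients less uniform. Averaging over local unitaries makes the *coefficients themselves* more uniform. Our norm composes these two majorization relations. The main structural fact, Proposition 5, says that this composition describes exactly the rank-one operators lying below a reachable density matrix. Both $T$ and $R$ reduce to that question.

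For lower bounds we use functions that are monotone, or nearly so, under both steps. These are functions that are concave in $x^2$ and convex, or nearly convex, in $x$.

### 1.5 Open questions

**Faster algorithms.** We use general convex optimization. Is there a combinatorial algorithm running in nearly linear time?

**Communication.** The random step needs only shared randomness, while the deterministic step needs messages. How does the optimal trace distance depend on their length?

### 1.6 Notation

States live on $\mathbb C^d\otimes\mathbb C^d$, and $x\in\mathbb R^d$ is identified with $\sum_ix_i\,e_i\otimes e_i$. A real vector is *sorted* if it is nonnegative and nonincreasing. We write $s(x)$ for the sorted Schmidt coefficients of $x$, and $\|\cdot\|$ for the Euclidean norm. The *weight* of a vector is its squared norm, and
$$\epsilon_j(x)=\sum_{i>j}s_i(x)^2\qquad(j=0,1,\dots).$$
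For nonnegative vectors, $u\prec_{\rm w}y$ means that for every $j$ the sum of the $j$ largest entries of $u$ is at most that of $y$. An operator is *separable* if it is a nonnegative multiple of a separable state. The source $a$ and target $v$ are sorted unit vectors, padded with zeros to a common length. Logarithms are natural. The standard facts (M1)–(M4) and (D) are stated in Appendix A.

## 2 Quantifying conversion

Call a state *reachable* if some LOCC channel produces it from $a$. The set $\mathcal L_a$ of reachable states is convex and contains all separable states.

**Fact 2** ([Nie99, JP99]; [ZTG24, Prop. 1]). *A state $\sigma$ is reachable if and only if $\sigma=\mathbb E\,ww^\dagger$ for a finitely supported random unit vector $w$ with $\mathbb E\,\epsilon_j(w)\le\epsilon_j(a)$ for all $j$. In particular, a unit vector $w$ is reachable if and only if $\epsilon_j(w)\le\epsilon_j(a)$ for all $j$.*

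The two quantities of interest are
$$T(a\to v)=\inf_{\sigma\in\mathcal L_a}\tfrac12\|vv^\dagger-\sigma\|_1,\qquad R(a\to v)=\inf\{t: vv^\dagger\preceq(1+t)\sigma,\ \sigma\in\mathcal L_a\}.$$

**Definition 3 ($a$-support norm).** For $u\in\mathbb C^d\otimes\mathbb C^d$, let $\|u\|_{(a,*)}^2$ be the least $c$ for which some sorted $y$ satisfies
$$s(u)\prec_{\rm w}y,\qquad \epsilon_j(y)\le c\,\epsilon_j(a)\quad\text{for all }j\ge0. \tag{1}$$

An unsorted nonnegative $y$ would serve equally well. The triangle inequality follows from (M1) by adding the sorted witnesses $y$. Also $\|u\|\le\|u\|_{(a,*)}\le\|s(u)\|_1$, by (M2) and by taking $y=\|s(u)\|_1e_1$.

Increasing $y_1$ affects only the constraint $j=0$, so we may make that constraint tight. Hence
$$\|u\|_{(a,*)}\le t\iff s(u)\prec_{\rm w}t\,w\ \text{ for some sorted reachable unit vector }w. \tag{2}$$

We need the following sampling lemma, whose proof is deferred to Section 7.

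**Lemma 4.** *Let $u\prec_{\rm w}y$ be sorted. There are finitely supported random unitaries $U,U'$ such that $x=(U\otimes U')y$ satisfies $\mathbb Ex=u$ and $\mathbb E\,xx^\dagger-uu^\dagger$ is separable. After polynomial-time preprocessing, descriptions of $U,U'$ can be sampled in time $O(d)$.*

With (2), this shows that the unit ball of our norm is the convex hull of the reachable unit vectors.

**Proposition 5.** *For any vector $u$ and any $c\ge0$, the following are equivalent:*

1. *$\|u\|_{(a,*)}^2\le c$;*
2. *$c\sigma-uu^\dagger$ is separable for some $\sigma\in\mathcal L_a$;*
3. *$uu^\dagger\preceq c\sigma$ for some $\sigma\in\mathcal L_a$.*

*Proof.* For $c=0$ each statement says $u=0$, so let $c>0$.

Assume 1. After a local unitary, $u$ is sorted. Take $w$ from (2) and apply Lemma 4 with $y=\sqrt c\,w$. Converting $a$ to $w$ and applying $U\otimes U'$ produces $\sigma=\mathbb E\,xx^\dagger/c$. This proves 2, which implies 3.

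Assume 3, and write $\sigma=\mathbb E\,ww^\dagger$ as in Fact 2. By (D), $u=\mathbb E[Zw]$ for a scalar random variable $Z$ with $\mathbb E|Z|^2\le c$. Put $y=\mathbb E[\,|Z|\,s(w)]$. This vector is sorted, and $s(u)\prec_{\rm w}y$ by (M1). Cauchy–Schwarz gives $y_i^2\le c\,\mathbb E\,s_i(w)^2$. Summing over $i>j$ gives (1). ∎

## 3 Conversions in trace distance

**Theorem 6.** *The optimum $T(a\to v)$ is attained. It is the least $\lambda\ge0$ for which some vector $u$ and some $c\in[0,1]$ satisfy*
$$\|u\|_{(a,*)}^2\le c,\qquad\|v-u\|^2\le\lambda(1-c). \tag{3}$$
*Equivalently, it is the value of the second-order cone program*
$$\begin{aligned}\text{min.}\quad&\lambda\\ \text{s.t.}\quad&\|v-u\|^2\le\lambda(1-c),\qquad\lambda\ge0,\quad c\le1,\quad u,y\in\mathbb R^d\text{ sorted},\\ &\textstyle\sum_{i\le j}u_i\le\sum_{i\le j}y_i,\qquad\sum_{i\ge j}y_i^2\le c\sum_{i\ge j}a_i^2\qquad(1\le j\le d).\end{aligned} \tag{4}$$
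*A protocol with error at most $T(a\to v)+\eta$ can be found in time $\mathrm{poly}(d,\log(1/a_k),\log(1/\eta))$, where $a_k$ is the last nonzero entry of $a$.*

*Proof.* The operator $vv^\dagger-\sigma$ is traceless and has at most one positive eigenvalue. So the trace distance is at most $\lambda$ exactly when
$$vv^\dagger\preceq\sigma+\lambda I .$$
Apply (D) to the block matrix $[\sqrt\sigma\ \ \sqrt\lambda I]$. The inequality holds exactly when $v=\sqrt\sigma\,\zeta+\sqrt\lambda\,\zeta'$ with $\|\zeta\|^2+\|\zeta'\|^2\le1$. By (D) again, this says that for some $u$ and $c\in[0,1]$,
$$uu^\dagger\preceq c\sigma,\qquad\|v-u\|^2\le\lambda(1-c).$$
By Proposition 5, such a $\sigma\in\mathcal L_a$ exists exactly when (3) is solvable. Replacing $u$ by $s(u)$ preserves (3), by (M1). This gives (4), whose minimum is attained by compactness.

For the runtime, set $y_i=0$ for $i>k$, remove the constraints that become trivial, and add $\lambda\le2$. The feasible set is then bounded. It contains a ball of radius $\mathrm{poly}(a_k/d)$ around the point
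$$\lambda=\tfrac32,\qquad c=\tfrac14,\qquad y_i=\frac{a_k(k+1-i)}{4k},\qquad u_i=\frac{a_k(d+1-i)}{8d^2}.$$
The ellipsoid method [GLS88] therefore finds an $\eta$-optimal feasible point in the stated time. The proof of Proposition 5 turns that point into a protocol. ∎

The best pure output has error comparable to the Euclidean distance from $v$ to the set of reachable vectors. Randomness replaces this set by its convex hull.

**Corollary 7.** *Let $\Delta=\min\{\|v-u\|:\|u\|_{(a,*)}\le1\}$. Then $\Delta/2\le T(a\to v)\le2\Delta$.*

*Proof.* Let $u$ attain $\Delta$ and put $t=1/(1+\Delta)$. Then $\|v-tu\|\le(1-t)+t\Delta=2t\Delta$ and $1-t^2\ge2\Delta t^2$. So $tu$ satisfies (3) with $c=t^2$ and $\lambda=2\Delta$.

Conversely, (3) implies $\|u\|\le\sqrt c$, so $1-c\le2(1-\sqrt c)\le2\|v-u\|$. Substituting this in (3) gives $\|v-u\|\le2\lambda$. ∎

By (M1), the minimizer defining $\Delta$ can be taken sorted.

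## 4 Conversions in robustness

A decomposition $vv^\dagger=\sum_ic_i\sigma_i$ with real $c_i$ and $\sigma_i\in\mathcal L_a$ lets one estimate observables of $v$ without bias, using copies of $a$. The sampling overhead is $(\sum_i|c_i|)^2$. Let $\Gamma(a\to v)$ be the least value of $\sum_i|c_i|$.

**Theorem 8.** *We have*
$$R(a\to v)=\|v\|_{(a,*)}^2-1,\qquad\Gamma(a\to v)=2\|v\|_{(a,*)}^2-1 .$$
*Moreover, $vv^\dagger=(1+R)\sigma-R\tau$ with $R=R(a\to v)$, $\sigma$ reachable and $\tau$ a separable state.*

*Proof.* The formula for $R$ and the decomposition are Proposition 5 with $u=v$. They give $\Gamma\le1+2R$. In any decomposition, let $c_+$ be the sum of the positive coefficients. Taking traces gives $\sum_i|c_i|=2c_+-1$. Dropping the negative terms and using convexity of $\mathcal L_a$ gives $c_+\ge1+R$. ∎

The norm is computed by minimizing $c$ subject to the convex constraints (1). The runtime argument above applies, with the bound $c\le9d$ and the interior point changed to $y_1=2\sqrt d$, $c=8d$.

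Restricting (1) to $y=v$ gives $\max_j\epsilon_j(v)/\epsilon_j(a)$. This is the inverse of Vidal's optimal probability of exact conversion [Vid99].

## 5 Examples

### 5.1 A source with no advantage

For $1/2\le\alpha\le1$, the function $x^{2\alpha}$ is convex in $x$ and concave in $x^2$. So (2), (M2) and (M4) give, for sorted $u$,
$$\|u\|_{2\alpha}\le\|u\|_{(a,*)}\,\|a\|_{2\alpha}. \tag{5}$$
For the source $a'$ of Section 1.1, the case $\alpha=1/2$ gives $\Delta\ge(\|v\|_1-\|a'\|_1)/\sqrt3=\Omega(\sqrt\epsilon)$. Corollary 7 now proves the claim made there.

### 5.2 Power laws

A sharper bound comes from a function that is only nearly convex.

**Lemma 9.** *Suppose $N$ entries of $v$ are at least $t>0$, and put $\mu=Nt^2$. If $0<\theta\le1/2$ and*
$$\sum_i\min\{a_i^2,\ 2ta_i,\ t^2/\theta\}\le\mu/32,$$
*then $\Delta\ge\min\{\sqrt{\mu/8},\ \mu/(64\theta)\}$.*

*Proof.* Define $\phi(0)=0$ and $\phi'(x)=2(\min\{x,t\}-\theta x)_+$. Then:

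- $\phi(x)+\theta x^2$ is convex and nondecreasing;
- $\phi'(x)/x$ is nonincreasing, so $\phi$ is concave in $x^2$;
- $\phi(x)\le\min\{x^2,2tx,t^2/\theta\}$, and $\phi(x)\ge t^2/8$ for $x\ge t/2$.

Let the sorted vector $u$ attain $\Delta$, with $u\prec_{\rm w}w$ as in (2). By (M2) and (M4),
$$\sum_i\phi(u_i)+\theta\|u\|^2\le\sum_i\phi(w_i)+\theta\le\sum_i\phi(a_i)+\theta .$$
Since $1-\|u\|^2\le2\Delta$, we get $\sum_i\phi(u_i)\le\mu/32+2\theta\Delta$.

Suppose $\Delta^2\le\mu/8$. At most $4\Delta^2/t^2\le N/2$ of the $N$ indices have $u_i<t/2$. Hence $\sum_i\phi(u_i)\ge\mu/16$, and so $\Delta\ge\mu/(64\theta)$. ∎

**Corollary 10.** *Fix $1/2<\gamma<1$ and put $N=\lceil k^{2/(3-2\gamma)}\rceil$. Let $a$ be maximally entangled of rank $k$, and let $v_i\propto i^{-\gamma}$ in dimension $d\ge N$. As $k\to\infty$, with $\epsilon=\epsilon_k(v)$,*
$$T(a\to v)=\Theta\big(\epsilon^{1/(3-2\gamma)}\big).$$

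*Proof.* Since $N/k\to\infty$, we have $\epsilon=\Theta(k^{1-2\gamma})$. The claimed order is then that of both $N^{1/2-\gamma}$ and $N^{2-2\gamma}/k$.

For the lower bound, apply Lemma 9 with $t=v_N$ and $\theta=32k/N$. The sum is at most $kt^2/\theta=\mu/32$, and $\mu=\Theta(N^{1-2\gamma})$.

The upper bound is due to [HLW25], and we include a proof. Let $u$ consist of the first $N$ entries of $v$. Form $y$ by keeping the first $\lfloor k/2\rfloor$ entries of $u$ and spreading the sum of the others evenly over $\lceil k/2\rceil$ positions. The new entries have order $N^{1-\gamma}/k\gg k^{-\gamma}$, so $u\prec_{\rm w}y$. Every unit vector of rank $k$ is reachable, so $\|u\|_{(a,*)}^2\le\|y\|^2\le1+O(N^{2-2\gamma}/k)$. Also $\|v-u\|=O(N^{1/2-\gamma})$. Rescale $u$ and apply Corollary 7. ∎

## 6 Application to many copies

Let $a$ and $v$ be entangled, with Schmidt distributions $p_i=a_i^2$ and $q_i=v_i^2$. Write $H$, $H_\alpha$ and $\mathrm{KL}$ for Shannon entropy, Rényi entropy and relative entropy, and $V(p)$ for the variance of $-\ln p_i$ under $p$. Let $\mathbf a$ and $\mathbf v$ be the sorted coefficients of $a^{\otimes n}$ and $v^{\otimes m}$. Denote the corresponding values of $T,R,\Delta$ by $T_n,R_n,\Delta_n$.

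### 6.1 Constant error

Suppose $(mH(q)-nH(p))/\sqrt n\to b$, and that $V(p)$ and $V(q)$ are not both zero. With $\Phi$ the standard normal distribution function, set
$$A(x)=\Phi\Big(\frac{-x}{\sqrt{V(p)}}\Big),\qquad B(x)=\Phi\Big(\frac{b-x}{\sqrt{V(q)H(p)/H(q)}}\Big),\qquad G(z)=\sup_{x\ne0,b}\,[B(x)-zA(x)].$$
A zero variance gives a step function. For $j(x)=\lceil e^{nH(p)+x\sqrt n}\rceil$ and $x\ne0,b$, the central limit theorem gives (see [KH17])
$$\epsilon_{j(x)}(\mathbf a)\to A(x),\qquad\epsilon_{j(x)}(\mathbf v)\to B(x). \tag{6}$$

**Theorem 11.**
$$\lim_{n\to\infty}T_n=\inf_{0\le c<1}\ \frac1{1-c}\int_0^1G(c/t^2)\,dt .$$

*Proof.* Both directions use the identity
$$(\alpha-\beta)_+^2=\int_0^1(\alpha^2-\beta^2/t^2)_+\,dt\qquad(\alpha,\beta\ge0). \tag{7}$$

*Upper bound.* We adapt the construction of [VJN00]. Let $L$ be the largest convex function on $[0,1]$ with $L(\epsilon_j(\mathbf v))\le\epsilon_j(\mathbf a)$ for all $j$. It has $L(0)=0$ and a constant slope $\ell_i\ge0$ on each interval $[\epsilon_i(\mathbf v),\epsilon_{i-1}(\mathbf v)]$, whose length is $\mathbf v_i^2$. Thus, for $z\ge0$,
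$$\sum_i\mathbf v_i^2(1-z\ell_i)_+=\max_{0\le\xi\le1}[\xi-zL(\xi)]=\max_j[\epsilon_j(\mathbf v)-z\epsilon_j(\mathbf a)]=:G_n(z).$$
Fix $c<1$ and put $u_i=\mathbf v_i\min\{1,\sqrt{c\ell_i}\}$. Then $\epsilon_j(u)\le cL(\epsilon_j(\mathbf v))\le c\,\epsilon_j(\mathbf a)$, so $\|u\|_{(\mathbf a,*)}^2\le c$. By Theorem 6 and (7),
$$(1-c)T_n\le\|\mathbf v-u\|^2=\int_0^1G_n(c/t^2)\,dt .$$
One of $A,B$ is continuous. Partition the line into finitely many intervals, with endpoints avoiding $0$ and $b$, on each of which that function varies by at most $\eta$. Monotonicity in $j$ and (6) give $\limsup G_n(z)\le G(z)+\eta\max\{1,z\}$. Let $\eta\to0$. Since $0\le G_n\le1$, the reverse Fatou lemma gives the upper bound.

*Lower bound.* Take optimal points $(T_n,c_n,u,y)$ of (4). Pass to a subsequence on which $T_n\to\lambda:=\liminf T_n$ and $c_n\to c$. We claim that for $M,N\ge1$,
$$\sqrt{\epsilon_N(u)}\le\sqrt{\epsilon_M(y)}+\sqrt{M/N}. \tag{8}$$
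Write $u=Sy$ as in (M2), and let $y'$ consist of the first $M$ entries of $y$. Then $\|Sy'\|_1\le\sqrt M$, so $\epsilon_N(Sy')\le\|Sy'\|_1^2/N\le M/N$. Also $\|u-Sy'\|\le\sqrt{\epsilon_M(y)}$. Since $\sqrt{\epsilon_N(\cdot)}$ is the distance to the $N$-sparse vectors, (8) follows.

Take $N=j(x)$ and $M=j(x')$ with $x'<x$. Letting $n\to\infty$ and then $x'\uparrow x$ gives $\limsup\epsilon_{j(x)}(u)\le cA(x)$. Keeping only the terms $i>j(x)$ and optimizing over $x$, we find
$$\liminf_n\sum_i(\mathbf v_i^2-u_i^2/t^2)_+\ge G(c/t^2).$$
By (7) and Fatou's lemma, $\lambda(1-c)\ge\int_0^1G(c/t^2)\,dt$. This suffices if $c<1$.

If $c=1$, then $G(z)=0$ for all $z>1$. Hence $B\le A$ and $G(z)=(1-z)_+$. The infimum in the theorem is then $\inf_c(1-\sqrt c)^2/(1-c)=0\le\lambda$. ∎

The number $\epsilon:=G(1)$ is the limit of the proxy $T_\star$ [LCRTK24, ZTG24]. Its relation to the true error depends on the direction of conversion.

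- For dilution ($V(p)=0$), $G(z)=\max\{1-z,\epsilon\}$ and the limit is $\sqrt\epsilon$. Deterministic truncation already achieves this, so randomized truncation gains nothing here.
- For concentration ($V(q)=0$), $G(z)=(1-z(1-\epsilon))_+$ and the limit is $\epsilon$.

### 6.2 Exponentially small error

From now on $m=\lceil rn\rceil$ for a fixed $r>0$. For $D\ge0$ define
$$h_a(D)=\max_{\mathrm{KL}(P\|p)\le D}H(P),\qquad g_a(D)=\min_{\mathrm{KL}(P\|p)\le D}[H(P)+\mathrm{KL}(P\|p)]-D .$$
Define $h_v,g_v$ in the same way, using $rH(Q)$ and $r\,\mathrm{KL}(Q\|q)$. All four functions are continuous, and $h_a(0)=g_a(0)=H(p)$.

**Theorem 12.** *For $E>0$, consider the conditions*
$$h_v(D)<h_a(D)\quad\text{and}\quad g_v(D)<g_a(D)\qquad\text{for }0\le D\le E, \tag{A}$$
$$h_v(D)-D<\max_{E\le D'\le D}\,[h_a(D')-D']\qquad\text{for }E\le D\le2E. \tag{B}$$
*If they hold, then $T_n\le e^{-nE}$ for all large $n$. If one of the inequalities is strictly reversed at some $D$, then $T_n>e^{-nE}$ for all large $n$.*

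The functions $h_v$ and $g_v$ increase strictly with $r$. The optimal rate at exponent $E$ is therefore the supremum of the $r$ satisfying (A) and (B).

We use the method of types [CK11]. The nonzero entries of $\mathbf a$ form polynomially many constant *blocks*, one for each type $P$. The block has size $e^{nH(P)+o(n)}$ and weight $e^{-nD+o(n)}$, where $D=\mathrm{KL}(P\|p)$ is its *cost*. Every distribution is within $O(1/n)$ of a type, and all $o(n)$ terms are uniform. The same holds for $\mathbf v$, with entropies and costs multiplied by $r$.

A block of size $N$ and weight $\mu$ forces $\epsilon_j\ge\mu(1-j/N)$. Also, $1-\epsilon_j$ is within a polynomial factor of the largest value of $\mu\min\{1,j/N\}$ over blocks. So for $j=e^{nh}\ge1$,
$$1-\epsilon_j(\mathbf a)=e^{-nf_a(h)+o(n)},\qquad f_a(h)=\min_P[\mathrm{KL}(P\|p)+(H(P)-h)_+]. \tag{9}$$
Directly from the definitions, $f_a(h)\le D$ if and only if $g_a(D)\le h$. The same statements hold for $\mathbf v$.

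*Proof of Theorem 12.* By continuity and compactness, each hypothesis survives a small change of $E$. By Corollary 7, it suffices to prove $\Delta_n\le e^{-nE+o(n)}$ in the first case and $\Delta_n\ge e^{-nE-o(n)}$ in the second.

*Achievability.* Choose $0<\eta<H(p)/2$ so that (A) and (B) hold with margin $2\eta$. Choose $0<\eta'<E$ so that $h_a,g_a,g_v$ vary by at most $\eta/4$ on subintervals of $[0,2E]$ of length $\eta'$.

Obtain $u$ from $\mathbf v$ by deleting the blocks of cost above $2E$. Then $\|\mathbf v-u\|\le e^{-nE+o(n)}$. Obtain $y$ from $u$ as follows, assigning a label $D'$ to each block.

- A block of cost $D\le E$ is kept, and $D'=D$.
- For a block of size $N$ and cost $D\in(E,2E]$, let $D'$ attain the maximum in (B). Replace the block by a constant block with the same sum and size $\lceil Ne^{-n(D-D')}\rceil$.

Then $u\prec_{\rm w}y$. For large $n$, a block of $y$ with label $D'$ has size at most $e^{n(h_a(D')-\eta)}$ and weight at most $e^{-nD'+o(n)}$. The replacement blocks have labels at least $E$, so for a suitable $\delta=e^{-nE+o(n)}$,
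$$\epsilon_j(y)\le\epsilon_j(\mathbf v)+\delta\qquad\text{for all }j. \tag{10}$$
We show that $\epsilon_j(y)\le(1+4\delta)\epsilon_j(\mathbf a)$ for all $j$. This gives $\|u\|_{(\mathbf a,*)}^2\le1+4\delta$, and so $\Delta_n\le\|\mathbf v-u\|+2\delta$, as required. The case $j=0$ follows from (10). Otherwise write $j=e^{nh}$.

First let $h\ge H(p)-\eta/2$. The blocks of $y$ with $h_a(D')\le h+3\eta/4$ have fewer than $j$ entries in total. If there are no others, then $\epsilon_j(y)=0$. Otherwise let $D'$ be the least label among the others, so that $\epsilon_j(y)\le e^{-nD'+o(n)}$. Since $h_a(D')>h_a(0)+\eta/4$, we have $D'>\eta'$. Moreover $h_a(D'-\eta')>h+\eta/2$. So $\mathbf a$ has a block of size at least $2j$ and weight at least $e^{-n(D'-\eta')-o(n)}$. Hence $\epsilon_j(\mathbf a)\ge\epsilon_j(y)$.

Now let $h<H(p)-\eta/2$, and put $D=f_a(h)$. Since $g_a(D)\le h$, we have $D>\eta'$, so $\epsilon_j(\mathbf a)\ge1/2$ by (9). If $D>E$, then $\epsilon_j(\mathbf v)\le1\le\epsilon_j(\mathbf a)+\delta$, after enlarging the $o(n)$ term in $\delta$. If $D\le E$, then (A) gives $g_v(D-\eta')\le h$. Thus $f_v(h)\le D-\eta'$, and $\epsilon_j(\mathbf v)\le\epsilon_j(\mathbf a)$ by (9). In both cases (10) gives
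$$\epsilon_j(y)\le\epsilon_j(\mathbf a)+2\delta\le(1+4\delta)\epsilon_j(\mathbf a).$$

*Converse when (A) is violated.* Let the sorted vector $u$ attain $\Delta_n$, with $u\prec_{\rm w}w$ as in (2). Summation by parts gives $\langle\mathbf v,w\rangle\ge\langle\mathbf v,u\rangle\ge1-\Delta_n$. Since $\epsilon_j(w)\le\epsilon_j(\mathbf a)$,
$$\sqrt{2\Delta_n}\ge\|\mathbf v-w\|\ge\max\Big\{\sqrt{\epsilon_j(\mathbf v)}-\sqrt{\epsilon_j(\mathbf a)},\ \sqrt{1-\epsilon_j(\mathbf a)}-\sqrt{1-\epsilon_j(\mathbf v)}\Big\}. \tag{11}$$

If $h_v(D)>h>h_a(D)$, take $j=\lceil e^{nh}\rceil$ and $\eta>0$ with $h_a(D+\eta)<h$. Then $\epsilon_j(\mathbf v)\ge e^{-nD-o(n)}$, while $\epsilon_j(\mathbf a)\le e^{-n(D+\eta)+o(n)}$. So (11) gives $\Delta_n\ge e^{-nD-o(n)}$.

If $g_v(D)>g_a(D)$, put $D_0=-\ln p_1$. We have $g_a(D)+D\ge D_0$, with equality for $D\ge D_0$, while $g_v(D)+D$ is nonincreasing. So we may assume $D\le D_0$, and then $g_a(D)\ge0$. For $h$ strictly between $g_a(D)$ and $g_v(D)$ we have $f_a(h)\le D<f_v(h)$. Now (9) and (11) again give $\Delta_n\ge e^{-nD-o(n)}$. In both cases $D\le E$.

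*Converse when (B) is violated.* A violation at $D=E$ violates (A), so assume $D>E$. Put $h=h_v(D)$, and choose $\eta>0$ such that
$$h_a(D')-D'\le h-D-\eta\qquad\text{for }E\le D'\le D+\eta .$$
The vector $\mathbf v$ has $N=e^{nh+o(n)}$ entries that are at least $t=e^{-n(h+D)/2+o(n)}$. We apply Lemma 9 with $\mu=Nt^2=e^{-nD+o(n)}$ and $\theta=e^{-n(D-E)}$. Up to a factor $e^{o(n)}$, a block of $\mathbf a$ of cost $D'$ contributes at most the following to the sum in that lemma.

| Cost | Term used | Contribution |
|---|---|---|
| $D'>D+\eta$ | $\mathbf a_i^2$ | $e^{-n(D+\eta)}$ |
| $E\le D'\le D+\eta$ | $2t\mathbf a_i$ | $e^{n(h_a(D')-D'-h-D)/2}\le e^{-n(D+\eta/2)}$ |
| $D'<E$ | $t^2/\theta$ | $e^{n(h_a(E)-h-E)}\le e^{-n(D+\eta)}$ |

The sum is therefore $o(\mu)$. Lemma 9 gives $\Delta_n\ge e^{-o(n)}\min\{e^{-nD/2},e^{-nE}\}$, which suffices because $D\le2E$. ∎

The second inequality in (11) shows that pure outputs require the non-strict form of (A) on all of $[0,2E]$. Randomness replaces the upper half of that requirement by (B).

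For dilution, $h_a$ is constant and $g_a(D)=H(p)-D$. Normalizing per target copy, the entanglement needed for error $e^{-mE}$ is
$$\max_{E\le D\le2E}[h_v(D)-D]+E=\inf_{0<\alpha<1}\Big[H_\alpha(q)+\frac{\max\{\alpha,\,3\alpha-1\}}{1-\alpha}\,E\Big],$$
where $h_v$ is taken with $r=1$. The equality follows from the standard formula $h_v(D)=\inf_{0<\alpha<1}[H_\alpha(q)+\frac\alpha{1-\alpha}D]$ and the minimax theorem. Deterministic truncation needs $h_v(2E)$, which has $2\alpha$ in the numerator instead.

### 6.3 Growth of the robustness

**Theorem 13.**
$$\lim_{n\to\infty}\frac1n\ln(1+R_n)=\max_{1/2\le\alpha\le1}\frac{1-\alpha}\alpha\big(rH_\alpha(q)-H_\alpha(p)\big).$$

*Proof.* The lower bound follows from Theorem 8 and (5), since $\ln\|a\|_{2\alpha}^2=\frac{1-\alpha}\alpha H_\alpha(p)$.

For the upper bound, take a block of $\mathbf v$ of size $N$ and weight $\mu$, and any block of $\mathbf a$ of size $N'$ and weight $\mu'$. Let $y$ be constant on $\min\{N,N'\}$ entries, with the same sum as the first block. Since $\epsilon_j(\mathbf a)\ge\mu'(1-j/N')_+$, this $y$ satisfies (1) for that block with $c=(\mu/\mu')\max\{1,N/N'\}$. By the triangle inequality over the polynomially many blocks, the upper limit is at most
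$$\max_Q\min_P\max_{0\le t\le1}\big[\mathrm{KL}(P\|p)-r\,\mathrm{KL}(Q\|q)+t(rH(Q)-H(P))\big].$$
The expression is convex in $P$ and linear in $t$, so the inner two optimizations commute. Finally, $\max_P[tH(P)-\mathrm{KL}(P\|p)]=tH_\alpha(p)$ with $\alpha=1/(1+t)$, and likewise for $q$. ∎

Exact probabilistic conversion is governed by all Rényi orders in $[0,1]$ [JV20]. For quasiprobabilistic conversion, the orders below $1/2$ drop out.

## 7 Unbiased sampling with separable covariance

The construction randomizes the plane rotations in the usual proof of the Schur–Horn theorem. Like pivotal sampling [DT98], it treats two coordinates at a time. It is exact and requires no maximum-entropy computation.

*Proof of Lemma 4.* By (M3) there are nonnegative vectors $z^{(0)},\dots,z^{(K)}=y$, with $K<d$ and $u\le z^{(0)}$ entrywise, such that each $z^{(t-1)}$ is a T-transform of $z^{(t)}$. We build a martingale $x_t=(U_t\otimes U'_t)z^{(t)}$.

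Let $U_0'=I$, and let $U_0$ be diagonal with independent signs $\xi_i$ satisfying $\mathbb E\,\xi_iz_i^{(0)}=u_i$. Then $\mathbb Ex_0=u$. The covariance of $x_0$ is diagonal in the product basis, so it is separable.

Suppose step $t$ changes coordinates $i$ and $j$. A T-transform preserves their sum and does not decrease their product. So we can define $\rho\ge0$ by
$$\rho^2=z_i^{(t-1)}z_j^{(t-1)}-z_i^{(t)}z_j^{(t)}.$$
Draw a fresh uniformly random fourth root of unity $\omega$, and set
$$x_t=x_{t-1}+(U_{t-1}\otimes U'_{t-1})\,\nu,\qquad\nu=\rho\,(\omega\,e_i\otimes e_j+\bar\omega\,e_j\otimes e_i).$$
In the current local bases, the affected part of the coefficient matrix is
$$\begin{pmatrix}z_i^{(t-1)}&\rho\omega\\ \rho\bar\omega&z_j^{(t-1)}\end{pmatrix}.$$
This Hermitian matrix has the trace and determinant of $\mathrm{diag}(z_i^{(t)},z_j^{(t)})$. It therefore equals $W\,\mathrm{diag}(z_i^{(t)},z_j^{(t)})\,W^\dagger$ for a two-level unitary $W$. Put $U_t=U_{t-1}W$ and $U'_t=U'_{t-1}\overline W$.

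Since $\mathbb E\omega=\mathbb E\omega^2=0$, we have $\mathbb E\nu=0$ and
$$\mathbb E\,\nu\nu^\dagger=\rho^2\big(e_ie_i^\dagger\otimes e_je_j^\dagger+e_je_j^\dagger\otimes e_ie_i^\dagger\big).$$
So each increment has conditional mean zero and separable conditional covariance. The covariances of martingale increments add, and $x=x_K$ has the required properties. A sample consists of $d$ signs and fewer than $d$ two-level unitaries. ∎

## Appendix A: Background material

Facts (M1)–(M4) can be found in [MOA11].

**(M1)** (Ky Fan; Mirsky.) For all vectors $x,x'$, we have $s(x+x')\prec_{\rm w}s(x)+s(x')$ and $\|s(x)-s(x')\|\le\|x-x'\|$.

**(M2)** If $u\prec_{\rm w}y$, then $u=Sy$ for a doubly substochastic matrix $S$, which is a contraction in $\ell_1$ and $\ell_2$. Also $\sum_i\phi(u_i)\le\sum_i\phi(y_i)$ for every convex nondecreasing $\phi$. The relation $\prec_{\rm w}$ is preserved under concatenation.

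**(M3)** If $u\prec_{\rm w}y$ are sorted, then some $z\ge u$ is obtained from $y$ by at most $d-1$ T-transforms, which can be found in polynomial time. A T-transform replaces two entries $\alpha,\beta$ by $t\alpha+(1-t)\beta$ and $(1-t)\alpha+t\beta$, with $0\le t\le1$.

**(M4)** (Karamata.) If $w,a$ are sorted unit vectors with $\epsilon_j(w)\le\epsilon_j(a)$ for all $j$, then $\sum_i\phi(w_i)\le\sum_i\phi(a_i)$ whenever $z\mapsto\phi(\sqrt z)$ is concave.

**(D)** (Douglas's lemma.) For a matrix $M$, we have $uu^\dagger\preceq c\,MM^\dagger$ if and only if $u=M\zeta$ for some $\zeta$ with $\|\zeta\|^2\le c$.
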